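# Rank Is Sample Size: The Optimal Variance of Inner Product Embeddings for Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The OPORP sketch of Li and Li (2023) maps unit vectors $u,v\in\mathbb R^D$ to unit vectors in $\mathbb R^k$. Their inner product estimates the cosine $\rho$ with variance about $\frac{D-k}{D-1}\frac1k(1-\rho^2)^2$. The maximum likelihood estimator (MLE) is more accurate, but it is not an inner product. We ask how accurate a $k$-dimensional inner product can be when the encoders are **arbitrary nonlinear maps** and the result may be passed through a smooth link function. The answer is

$$\frac{D-k}{D-1}\,\frac1k\left[\frac{(1-\rho^2)^2}{1+\rho^2}+o(1)\right].$$

- **No encoder does better.** For $\rho$-correlated Gaussian vectors of any dimension and measurable $f,g$ with values in $\mathbb R^k$, the statistic $\langle f(X),g(Y)\rangle$ obeys the Cramér–Rao bound for $k$ samples. This holds exactly, for every $k$ and $\rho$. A statistic that nearly attains the bound is close to the likelihood score of $k$ linear projections.
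- **One unit-vector embedding attains it for all $\rho$ at once.** The embedding appends polylogarithmically many coordinates to OPORP. Up to a monotone link, which does not affect rankings, it divides the variance by $1+\rho^2$.
- **The improvement requires bias.** Among unit-vector embeddings with bias $o(1/(\sqrt k\log k))$, the constant $(1-\rho^2)^2$ of OPORP is optimal. Bias $O(1/\sqrt k)$ suffices to come arbitrarily close to the MLE.

## 1 Introduction

Let $u,v\in\mathbb R^D$ be unit vectors with cosine $\rho=\langle u,v\rangle$. Retrieval systems replace such vectors by shorter ones and compare those by an inner product. The encoding may be a random projection, a quantizer or a pair of neural networks. In each case the output has the form

$$T(u,v)=\langle f(u),g(v)\rangle+a(u)+b(v),\qquad f,g:\mathbb R^D\to\mathbb R^k. \tag{1}$$

We call (1) a **rank-$k$ statistic**. The functions $f,g,a,b$ need only be measurable. The additive terms let us include squared Euclidean distances and norm corrections. This paper determines the smallest variance of such a statistic at each value of $\rho$.

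### 1.1 OPORP and Its Estimators

OPORP (Li and Li, 2023) is a count-sketch (Charikar et al., 2004) with equal bins. It randomly partitions the coordinates into $k$ bins of size $D/k$, multiplies them by independent signs $r_i$, and sums each bin. Two given coordinates share a bin with probability

$$p=\frac{D-k}{D-1}\,\frac1k .$$

Let $x,y$ be the sketches of $u,v$. For vectors without dominant coordinates, the leading variances of three estimators are as follows.

| Estimator | Variance divided by $p$ | Inner product? |
|---|---|---|
| $\langle x,y\rangle$ | $1+\rho^2$ | yes |
| $\hat\rho$, the cosine of $x$ and $y$ | $(1-\rho^2)^2$ | yes |
| Gaussian MLE with known norms | $(1-\rho^2)^2/(1+\rho^2)$ | no |

The MLE is due to Li, Hastie and Church (2006). Verma et al. (2022) applied it to feature hashing, and Kang et al. (2026) explain its equivalence with control variates. Its constant is $1/J(\rho)$, where

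$$J(\rho)=\frac{1+\rho^2}{(1-\rho^2)^2}$$

is the Fisher information in one standard bivariate normal pair. Li and Li (2023, Section 3.4) note that the MLE is not a kernel, and use it only as a benchmark. That remark is the starting point of this paper.

### 1.2 Lower Bounds for Linear and Nonlinear Embeddings

The efficiency of the MLE concerns decoders of a Gaussian projection and says nothing about other encoders. Among linear maps, Skorski (2021) found the optimal variance for estimating a squared norm. For nonlinear maps, Larsen and Nelson (2017), Alon and Klartag (2017) and Bartal et al. (2021) give dimension bounds up to constant factors. These do not resolve the factor $1+\rho^2$.

Sharp constants are available when the two inputs are independent. They come from the inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ behind the bound of Welch (1974), or from the Schmidt decomposition (see Zhao and Li, 2026). In our problem, independence is the case $\rho=0$.

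The closest result we know for $\rho\ne0$ concerns bits rather than rank. Hadar et al. (2019) show that the local minimax risk of estimating a correlation with $k$ bits of communication lies asymptotically between $(1-|\rho|)^2/(2k\ln2)$ and $(1-\rho^2)^2/(2k\ln2)$. We borrow their idea of handling nonzero correlation through a shared random component.

### 1.3 Inner Products versus the MLE

A nonlinear encoder might conceivably beat the MLE. The classical Cramér–Rao inequality does not forbid this, since a measurable map into $\mathbb R$ can be injective and so lose no information. On the other hand, the inner product form might force a loss. We show that neither happens.

The lower bound uses only the rank in (1). Conditioning on a shared component makes the inputs independent, and Bessel's inequality then gives the constant $(1-|\rho|)^2$. This is too small by a factor of up to two. The main technical step is a sharp replacement for Bessel's inequality, valid in every Hermite degree (Lemma 8).

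## 2 The Proposed Embedding: Augmented OPORP

Write $\bar x=x/\|x\|$, where $\bar0$ is a fixed unit vector. Norms of matrices and tensors are Frobenius norms. The letter $C$ denotes absolute constants.

### 2.1 The Procedure

Fix integers $N,m\ge1$ and a weight $0<\epsilon\le1/2$. Define

$$\psi_+(z)=\frac1N\sum_{j=0}^{N-1}z^{4j+3},\qquad \psi_-(z)=\frac1{2N}\sum_{j=0}^{N-1}\left(z^{4j+1}+z^{4j+5}\right).$$

The coefficients $\psi_{\pm,d}$ of each polynomial are nonnegative and sum to one. A unit vector $u$ is encoded as follows, with the same randomness for all inputs.

- Compute its OPORP sketch $x$. Put $\delta_u=\|x\|^2-1$ and $\theta_u=2N\delta_u/\epsilon$.
- Set $h_0(u)=1$ and $h_d(u)=\overline{G_d(h_{d-1}(u)\otimes u)}$ for $1\le d\le4N+1$. The $G_d$ are independent standard Gaussian matrices with $m$ rows.
- Concatenate these into the unit vectors $h_\pm(u)=\bigoplus_d\sqrt{\psi_{\pm,d}}\,h_d(u)$, omitting zero blocks.
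- Output
$$F(u)=\Big(\sqrt{1-\epsilon}\;\bar x,\ \ \sqrt\epsilon\cos(\tfrac\pi4-\theta_u)\,h_+(u),\ \ \sqrt\epsilon\sin(\tfrac\pi4-\theta_u)\,h_-(u)\Big).$$

The output is a unit vector of dimension $k+(2N+1)m$, computed in time $O(Nm^2D)$. The estimator is

$$\tilde\rho=\phi^{-1}\big(\langle F(u),F(v)\rangle\big),\qquad \phi(z)=(1-\epsilon)z+\frac\epsilon2\big(\psi_+(z)+\psi_-(z)\big). \tag{2}$$

The link $\phi$ is a bijection of $[-1,1]$ with $\phi'\ge1-\epsilon$. Ranking by $\tilde\rho$ is therefore the same as ranking by the inner product.

### 2.2 The Choice of $\psi_\pm$

Put $e=\langle x,y\rangle-\rho$ and $\ell_c=e-c(\delta_u+\delta_v)$. To first order, the errors of the three estimators in Section 1.1 are $\ell_c$ with $c=0$, $c=\rho/2$ and $c=\rho/(1+\rho^2)$. To pass from $\hat\rho$ to the MLE, we must add $\gamma(\rho)(\delta_u+\delta_v)$, where

$$\gamma(z)=\frac z2-\frac z{1+z^2}=-\frac{z(1-z^2)}{2(1+z^2)}.$$

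The encoder does not know $\rho$, so the inner product itself has to produce this coefficient. The angle $\theta_u$ shifts weight between two blocks whose kernels are approximately $\psi_+$ and $\psi_-$. A geometric sum gives

$$N\big(\psi_+(z)-\psi_-(z)\big)=\gamma(z)\,(1-z^{4N}). \tag{3}$$

### 2.3 Comparison with Earlier Feature Maps

Random features for power series kernels are due to Kar and Karnick (2012), and recursive sketching of tensor powers appears in Ahle et al. (2020). Appending norm-dependent coordinates is familiar from inner product search (Bachrach et al., 2014; Shrivastava and Li, 2014). Here these devices implement a control variate with an unknown coefficient inside a positive definite kernel.

## 3 Theoretical Analysis

We use the following expansion several times.

**Lemma 1.** *For vectors $x,y$ and $\rho\in[-1,1]$, let $e=\langle x,y\rangle-\rho$, $\delta=\|x\|^2-1$, $\delta'=\|y\|^2-1$ and $\Delta=|e|+|\delta|+|\delta'|$. Then*

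$$|\langle\bar x,\bar y\rangle-\rho|\le C\Delta,\qquad \left|\langle\bar x,\bar y\rangle-\rho-e+\tfrac\rho2(\delta+\delta')\right|\le C\Delta^2 .$$

**Proof of Lemma 1:** If $\Delta\le1/2$, apply Taylor's theorem to $(\rho+e)/\sqrt{(1+\delta)(1+\delta')}$. Otherwise, use that the left sides are at most $2$ and $2+\Delta$. ∎

### 3.1 The Lower Bound for Gaussian Data

Let $(X_i,Y_i)$, $1\le i\le D$, be independent standard bivariate normal pairs with correlations $\rho_i\in(-1,1)$. The likelihood scores are

$$s_i=\frac{\rho_i}{1-\rho_i^2}+\frac{(X_i-\rho_iY_i)(Y_i-\rho_iX_i)}{(1-\rho_i^2)^2},\qquad Es_i=0,\quad Es_i^2=J(\rho_i).$$

The Gaussian likelihood ratio is differentiable in $L^2$. Hence $\partial_{\rho_i}ET=E(Ts_i)$ for every square integrable $T=T(X,Y)$.

**Theorem 2.** *Let $T$ be a square integrable rank-$k$ statistic, with $k\le D$. For every $\lambda\in\mathbb R^D$,*

$$\Big(\sum_{i=1}^D\lambda_i\,\partial_{\rho_i}ET\Big)^2\le\operatorname{Var}(T)\,\max_{|S|=k}\sum_{i\in S}\lambda_i^2J(\rho_i).$$

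*In particular, if all the correlations equal $\rho$, then*

$$\operatorname{Var}(T)\ \ge\ \frac1k\,\frac{(1-\rho^2)^2}{1+\rho^2}\,\big(\partial_\rho ET\big)^2 . \tag{4}$$

**Proof of Theorem 2:** See Appendix A. ∎

The classical inequality has a sum over all $D$ coordinates in place of the maximum. Theorem 2 is sharp for every choice of parameters: take $T=\sum_{i\in S}\lambda_is_i$ for a maximizing $S$. Invertible linear changes of each input preserve (1), so the theorem also covers anisotropic Gaussian data in canonical coordinates.

From now on all correlations equal $\rho$. For an orthogonal projection $P$ of rank $k$, the likelihood score of $(PX,PY)$ is

$$s_P=\frac{k\rho}{1-\rho^2}+\frac{(X-\rho Y)^\top P(Y-\rho X)}{(1-\rho^2)^2}.$$

**Theorem 3.** *Suppose a rank-$k$ statistic has $0<\operatorname{Var}(T)<\infty$ and $|\partial_\rho ET|\ge(1-\eta)\sqrt{kJ(\rho)\operatorname{Var}(T)}$. Then some orthogonal projection $P$ of rank $k$ satisfies*

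$$|\operatorname{Corr}(T,s_P)|\ge1-13\,\frac{1+|\rho|}{1-|\rho|}\,\eta .$$

**Proof of Theorem 3:** See Appendix A. ∎

Thus the only extremizers of (4) are the affine functions of the statistics $s_P$. The stability constant depends on neither $k$ nor $D$.

The gain from fixed-length binning also has an exact counterpart in the lower bound.

**Corollary 4.** *For every square integrable rank-$k$ statistic and every real $c$,*

$$\operatorname{Var}\big(T-c\langle X,Y\rangle\big)\ge\Big(\frac1k-\frac1D\Big)\frac{(\partial_\rho ET)^2}{J(\rho)} .$$

**Proof of Corollary 4:** Put $\kappa=\partial_\rho ET$ and $s=\sum_is_i$. The difference $s-J\langle X,Y\rangle$ is a quadratic function of $X$ plus one of $Y$. The laws of $X$ and $Y$ do not vary with the correlation, so these terms have slope zero. Hence $T-c\langle X,Y\rangle=T'-\lambda s$, where $\lambda=c/J$ and $T'$ has rank $k$ and slope $\kappa$. By (4), the variance is at least

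$$\frac{\kappa^2}{kJ}-2\lambda\kappa+\lambda^2DJ\ \ge\ \frac{\kappa^2}{kJ}-\frac{\kappa^2}{DJ}.\qquad∎$$

### 3.2 The Lower Bound for Fixed Data Vectors

In sketching, the vectors are fixed and the encoder is random. Let $k\to\infty$ along a sequence, with $k/D$ bounded away from one, so that $p\asymp1/k$.

A **scheme** consists of random, jointly measurable rank-$k$ statistics $T_k$ and deterministic links $\phi_k:[-1,1]\to\mathbb R$. We require the links to be uniformly bounded and to converge to some $\phi_\infty$ in $C^2$ on compact subsets of $(-1,1)$. A continuous function $V$ on $[-1,1]$ is a **profile** of the scheme if

$$E\big(T_k(u,v)-\phi_k(\rho)\big)^2\le p\,\big(V(\rho)+o(1)\big)$$

uniformly over unit vectors $u,v$, where $\rho=\langle u,v\rangle$.

The error on the cosine scale is then $V/(\phi_\infty')^2$. This delta-method constant is the usual way of comparing nonlinear sketches (see, e.g., Li, Mitzenmacher and Shrivastava, 2014).

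**Theorem 5.** *Every profile of every scheme satisfies*

$$V(\rho)\ge\phi_\infty'(\rho)^2\,\frac{(1-\rho^2)^2}{1+\rho^2}\qquad\text{for all }\rho\in(-1,1).$$

**Proof of Theorem 5:** See Appendix B. ∎

The bound is pointwise, so it applies even to schemes tuned for a single similarity level.

### 3.3 The Augmented Estimator

**Theorem 6.** *Let $k$ divide $D$, with $2\le k\le D/2$. For unit vectors $u,v$, put $\mu=\sum_i(u_i^4+v_i^4)$. Then*

$$\frac{\|\langle F(u),F(v)\rangle-\phi(\rho)\|_{L^2}}{\sqrt p}\le\frac{1-\rho^2}{\sqrt{1+\rho^2}}+C\left(\frac1N+\epsilon+\frac{N^2(\sqrt p+\mu)}{\epsilon}+\frac{N\epsilon}{\sqrt{mp}}\right). \tag{5}$$

*The same bound holds for $\|\tilde\rho-\rho\|_{L^2}/\sqrt p$. If a uniformly random rotation is applied first, both bounds hold for all unit vectors with $\mu$ replaced by $1/D$.*

**Proof of Theorem 6:** See Appendix C. ∎

Take $\epsilon=N^3/\sqrt k$ and $m=N^{10}$, with $N\ge2$ and $k\ge N^8$. The error term in (5) is then $O(1/N)$ whenever $\mu\le k^{-1/2}$, and in particular after rotation.

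With $N=\lceil\log k\rceil$, the dimension is $k+O(\log^{11}k)$, which changes $p$ by a factor $1+o(1)$. The links converge to the identity in $C^2$, because $\epsilon N^2\to0$. The rotated embedding therefore has profile $(1-\rho^2)^2/(1+\rho^2)$ and attains Theorem 5 at every $\rho$.

### 3.4 The Normalized Estimator

For fixed $N$, the rotated embedding has bias $O(k^{-1/2})$, and its variance constant is within $O(1/N)$ of the optimum. With slightly less bias, the whole improvement is lost.

**Theorem 7.** *Let $F_k$ be random maps from the unit sphere of $\mathbb R^D$ to that of $\mathbb R^k$, with*

$$b_k:=\sup_{u,v}\big|E\langle F_k(u),F_k(v)\rangle-\langle u,v\rangle\big|=o\Big(\frac1{\sqrt k\log k}\Big).$$

*Then every profile of $\langle F_k(u),F_k(v)\rangle$ with the identity link satisfies $V(\rho)\ge(1-\rho^2)^2$ on $(-1,1)$.*

**Proof of Theorem 7:** See Appendix D. ∎

After rotation, normalized OPORP has bias $O(1/k)$ and profile $(1-\rho^2)^2$, by Lemma 1 and (12)–(13) below. It is therefore optimal in this class, which includes nonlinear maps.

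## 4 Conclusion

For estimating a Gaussian correlation, the rank of a statistic limits its accuracy exactly as the number of samples would. As a result, the MLE constant is the optimum for all inner product embeddings. A single unit-vector embedding attains it up to a monotone link. Normalization is optimal among nearly unbiased unit-vector embeddings, and the transition occurs at bias $k^{-1/2}$, up to a logarithm.

Theorems 2 and 3 hold at every finite size. The construction is meant for large $k$: we have not optimized its parameters or tested it at practical sizes. The best *uncalibrated* mean squared error of a unit-vector embedding with bias of order $k^{-1/2}$ remains open.

## Appendix A. Proofs of Theorems 2 and 3

Replacing $Y_i$ by $-Y_i$ where necessary, assume $\rho_i\ge0$. With independent standard Gaussian vectors $W,Z,Z'$, write

$$X_i=\sqrt{\rho_i}\,W_i+\sqrt{1-\rho_i}\,Z_i,\qquad Y_i=\sqrt{\rho_i}\,W_i+\sqrt{1-\rho_i}\,Z_i'.$$

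Define a random $D\times D$ matrix $M=M(W)$ by

$$M_{ij}=2\omega_i\omega_j\,E(TZ_iZ_j'\mid W),\qquad \omega_i=(2+2t_i^2)^{-1/4},\qquad t_i=\frac{1-\rho_i}{1+\rho_i}\in(0,1].$$

**Step 1: the diagonal of $M$ gives the slopes.** Gaussian conditioning on $(X,Y)$ gives

$$E(Z_i\mid X,Y)=\frac{\sqrt{1-\rho_i}\,(X_i-\rho_iY_i)}{1-\rho_i^2},\qquad \operatorname{Cov}(Z_i,Z_i'\mid X,Y)=\frac{(1-\rho_i)\rho_i}{1-\rho_i^2},$$

and the symmetric formula for $Z_i'$. Thus $E(Z_iZ_i'\mid X,Y)=(1-\rho_i)s_i$. Since $2\omega_i^2(1-\rho_i)=J(\rho_i)^{-1/2}$,

$$\partial_{\rho_i}ET=\sqrt{J(\rho_i)}\;EM_{ii}. \tag{6}$$

**Step 2: $\operatorname{rank}M\le k$ almost surely.** Condition on $W$. Let $\tilde X,\tilde Y$ be formed from the same $W$ and fresh copies of $Z,Z'$. Then

$$T(X,Y)-T(\tilde X,Y)-T(X,\tilde Y)+T(\tilde X,\tilde Y)=\langle f(X)-f(\tilde X),\,g(Y)-g(\tilde Y)\rangle .$$

Multiply by $ZZ'^\top$ and take expectations. On the left, only the first term contributes.

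On the right, insert the indicators that $\|f(X)-f(\tilde X)\|\le n$ and that $\|g(Y)-g(\tilde Y)\|\le n$. By conditional independence, the truncated expectation is a $D\times k$ matrix times a $k\times D$ matrix. Let $n\to\infty$ by dominated convergence. Matrices of rank at most $k$ form a closed set, and the factors $\omega_i\omega_j$ do not change the rank.

**Step 3: a finite-dimensional inequality.** Let $\mathsf a,\mathsf b$ be the standard basis of $\mathbb R^2$.

**Lemma 8.** *Let $n\ge2$, $t_1,\dots,t_n\in(0,1]$ and $\omega_j=(2+2t_j^2)^{-1/4}$. For $j\ne l$, let $e_{jl}\in(\mathbb R^2)^{\otimes n}$ be the product tensor with*

- *$\omega_j(\sqrt{t_j}\,\mathsf a+\mathsf b)$ in slot $j$,*
- *$\omega_l(\sqrt{t_l}\,\mathsf a-\mathsf b)$ in slot $l$,*
- *$\sqrt{1-t_r}\,\mathsf a$ in every other slot $r$.*

*Then $\sum_{j\ne l}\langle H,e_{jl}\rangle^2\le\|H\|^2$ for every tensor $H$. If $n\ge3$ and all $t_j$ equal $t$, the right side may be multiplied by $1-t/4$.*

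**Proof of Lemma 8:** By continuity, assume all $t_j<1$. Put

$$\Lambda=\prod_r(1-t_r),\qquad \beta_j=\frac{\omega_j}{\sqrt{1-t_j}},\qquad \alpha_j=\sqrt{t_j}\,\beta_j,\qquad \pi_{jl}=2\Lambda\beta_j^2\beta_l^2=\frac{\prod_{r\ne j,l}(1-t_r)}{\sqrt{(1+t_j^2)(1+t_l^2)}} .$$

Order the slots so that $\beta_1\ge\beta_2\ge\cdots$. By duality, it suffices to bound $\|\sum c_{jl}e_{jl}\|^2/\|c\|^2$ over matrices $c$ with zero diagonal.

Split $c=c^++c^-$ into symmetric and antisymmetric parts, and put $z=c^-\alpha$. Collecting the basis tensors with zero, two and one factors $\mathsf b$ gives

$$\Big\|\sum_{j\ne l}c_{jl}e_{jl}\Big\|^2=4\Lambda\Big[\Big(\sum_{j<l}c^+_{jl}\alpha_j\alpha_l\Big)^2+\sum_{j<l}(c^+_{jl})^2\beta_j^2\beta_l^2+\sum_j\beta_j^2z_j^2\Big].$$

By Cauchy–Schwarz, the first two terms contribute at most $\Theta^+\|c^+\|^2$, where

$$\Theta^+=\pi_{12}+\sum_{j<l}t_jt_l\pi_{jl}.$$

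The nonzero singular values of an antisymmetric matrix come in pairs, so $\|z\|^2\le\frac12\|c^-\|^2\|\alpha\|^2$. Also $z\perp\alpha$, so $z_1^2\le\|z\|^2(1-\alpha_1^2/\|\alpha\|^2)$. Therefore

$$\sum_j\beta_j^2z_j^2\le\beta_2^2\|z\|^2+(\beta_1^2-\beta_2^2)z_1^2\le\tfrac12\|c^-\|^2\Big(\beta_2^2\alpha_1^2+\beta_1^2\sum_{l\ge2}\alpha_l^2\Big).$$

The third term thus contributes at most $\Theta^-\|c^-\|^2$, where

$$\Theta^-=(t_1+t_2)\pi_{12}+\sum_{l\ge3}t_l\pi_{1l}.$$

We bound $\Theta^\pm$ by probabilities of disjoint events. Let $K$ be a random set containing each $r$ independently with probability $t_r$. Both $1+t_1t_2$ and $t_1+t_2$ are at most $\sqrt{(1+t_1^2)(1+t_2^2)}$. Hence

$$\Theta^+\le\Pr(K\subseteq\{1,2\})+\sum_{j<l,\ (j,l)\ne(1,2)}\Pr(K=\{j,l\})\le1,$$

$$\Theta^-\le\Pr(K\subseteq\{1,2\})+\sum_{l\ge3}\Pr(K\setminus\{1\}=\{l\})\le1 .$$

This proves the first claim. If all $t_j=t$, then

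$$\Theta^+=\frac{(1-t)^{n-2}\big(1+\binom n2t^2\big)}{1+t^2},\qquad \Theta^-=\frac{nt(1-t)^{n-2}}{1+t^2}.$$

The first is nonincreasing in $n$, because $1-nt+\binom{n+1}2t^2\ge0$. At $n=3$ it equals $1-t(1-2t+3t^2)/(1+t^2)\le1-t/3$. For $n\ge3$, maximizing the numerator of the second over $t$ gives $\Theta^-\le\frac n{n-1}\big(\frac{n-2}{n-1}\big)^{n-2}\le\frac34$. Both are at most $1-t/4$. ∎

**Step 4: $E\|M\|^2\le\operatorname{Var}(T)$.** Regard $T$ as a function of the independent standard Gaussians

$$A_i=\frac{X_i+Y_i}{\sqrt{2(1+\rho_i)}}=\sqrt{1-t_i}\,W_i+\sqrt{t_i/2}\,(Z_i+Z_i'),\qquad B_i=\frac{X_i-Y_i}{\sqrt{2(1-\rho_i)}}=\frac{Z_i-Z_i'}{\sqrt2}.$$

Let $T^{(n)}$ be its Hermite component of degree $n$ in $(A,B)$. Let $M^{(n)}$ be the component of $M$ of degree $n$ in $W$. We claim that for every square integrable $T$, of any rank,

$$E\|M^{(n-2)}\|^2\le E(T^{(n)})^2\qquad(n\ge2). \tag{7}$$

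The map $T\mapsto M$ is bounded on $L^2$, so we may assume $T$ is a polynomial. We use the standard identity $E(U^{(n)})^2=\|E\nabla^nU\|^2/n!$ for a polynomial $U$ in a standard Gaussian vector.

Gaussian integration by parts gives $M_{ij}=2\omega_i\omega_jE(\partial_{Z_i}\partial_{Z_j'}T\mid W)$. By the chain rule,

$$\sqrt2\,\partial_{Z_i}=\sqrt{t_i}\,\partial_{A_i}+\partial_{B_i},\qquad \sqrt2\,\partial_{Z_i'}=\sqrt{t_i}\,\partial_{A_i}-\partial_{B_i},\qquad \partial_{W_i}=\sqrt{1-t_i}\,\partial_{A_i}.$$

For $\mathbf i\in\{1,\dots,D\}^n$, let $H_{\mathbf i}=E(\nabla_{i_1}\otimes\cdots\otimes\nabla_{i_n}T)$, where $\nabla_i=(\partial_{A_i},\partial_{B_i})$. Let $e_{jl}(\mathbf i)$ be the tensors of Lemma 8 for the values $t_{i_1},\dots,t_{i_n}$. Then

$$E\big(\partial_{W_{i_3}}\cdots\partial_{W_{i_n}}M_{i_1i_2}\big)=\langle H_{\mathbf i},e_{12}(\mathbf i)\rangle .$$

Derivatives commute, so $\sum_{\mathbf i}\langle H_{\mathbf i},e_{jl}(\mathbf i)\rangle^2$ is the same for all $n(n-1)$ pairs $(j,l)$. Lemma 8 yields

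$$E\|M^{(n-2)}\|^2=\frac1{(n-2)!}\sum_{\mathbf i}\langle H_{\mathbf i},e_{12}(\mathbf i)\rangle^2=\frac1{n!}\sum_{\mathbf i}\sum_{j\ne l}\langle H_{\mathbf i},e_{jl}(\mathbf i)\rangle^2\le\frac1{n!}\sum_{\mathbf i}\|H_{\mathbf i}\|^2 .$$

This is (7), and summing over $n$ gives $E\|M\|^2\le\operatorname{Var}(T)$.

When all $t_i=t$, put $\tau=\sum_{n\ge3}E(T^{(n)})^2$. The second claim of Lemma 8 and (7) give

$$E\|M\|^2\le\operatorname{Var}(T)-t\tau/4,\qquad E\|M-EM\|^2\le\tau. \tag{8}$$

**Completing the proof of Theorem 2.** Let $\Gamma$ be the diagonal matrix with entries $\lambda_i\sqrt{J(\rho_i)}$. By (6), $\sum_i\lambda_i\partial_{\rho_i}ET=E\operatorname{tr}(M\Gamma)$. Von Neumann's trace inequality bounds $|\operatorname{tr}(M\Gamma)|$ by the inner product of the two ordered lists of singular values. By Step 2 and Cauchy–Schwarz,

$$\operatorname{tr}(M\Gamma)^2\le\|M\|^2\max_{|S|=k}\sum_{i\in S}\lambda_i^2J(\rho_i).$$

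Jensen's inequality and Step 4 finish the proof. ∎

**Completing the proof of Theorem 3.** Normalize so that $\operatorname{Var}(T)=1$ and $\partial_\rho ET\ge0$. By Gram–Schmidt, choose a measurable rank-$k$ orthogonal projection $P_W$ whose range contains the columns of $M$. Put $Q=P_W/\sqrt k$ and $M_0=EM$.

We have $\|Q\|=1$, and (6) gives $E\langle M,Q\rangle=E\operatorname{tr}M/\sqrt k\ge1-\eta$. Together with $E\|M\|^2\le1$, this implies

$$E\|M\|^2\ge1-2\eta,\qquad E\|M-Q\|^2\le2\eta .$$

By (8), $E\|M-M_0\|^2\le\tau\le8\eta/t$. Hence

$$E\langle M-M_0,Q\rangle=E\|M-M_0\|^2+E\langle M-M_0,Q-M\rangle\le\frac{8\eta}t+\frac{4\eta}{\sqrt t}.$$

So some value $P$ of $P_W$ satisfies $\langle M_0,P\rangle/\sqrt k\ge1-13\eta/t$.

Step 1, applied in an eigenbasis of $P$, gives $E(Ts_P)=\sqrt J\langle M_0,P\rangle$. Since $\operatorname{Var}(s_P)=kJ$, the correlation equals $\langle M_0,P\rangle/\sqrt k$. ∎

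## Appendix B. Proof of Theorem 5

Let $X,Y$ have common correlation $r$ and be independent of the scheme. Let $E_r$ average over both sources of randomness. Put

$$U=T_k(\bar X,\bar Y),\qquad R=\langle\bar X,\bar Y\rangle,\qquad L_r=\frac1D\Big(\langle X,Y\rangle-\frac r2\big(\|X\|^2+\|Y\|^2\big)\Big).$$

Lemma 1, applied to $X/\sqrt D$ and $Y/\sqrt D$, and Gaussian moment calculations give

$$\|R-r\|_{L^4}\le\frac C{\sqrt D},\qquad \|R-r-L_r\|_{L^2}\le\frac CD,\qquad E_rL_r=0,\qquad E_rL_r^2=\frac{(1-r^2)^2}D. \tag{9}$$

Since $V$ is uniformly continuous, we have, uniformly in $r$,

$$E_r\big(U-\phi_k(R)\big)^2\le p\,\big(V(r)+o(1)\big). \tag{10}$$

The differentiable functions $\Phi_k(r)=E_rU$ therefore converge pointwise to $\phi_\infty$ on $(-1,1)$. Apply the mean value theorem on intervals around $\rho$ that shrink sufficiently slowly. This gives points $r_k\to\rho$ with $\Phi_k'(r_k)\to\phi_\infty'(\rho)$.

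Now take $r=r_k$. For large $k$, the assumptions on the links give

$$|\phi_k(z)-\phi_k(r)-\phi_k'(r)(z-r)|\le K(z-r)^2\qquad(-1\le z\le1),$$

with $K$ independent of $k$. By (9),

$$\|\phi_k(R)-\phi_k(r)-\phi_k'(r)L_r\|_{L^2}=O(1/D). \tag{11}$$

Fix a realization of the scheme. Almost surely $U$ is square integrable. Moreover, $U-\phi_k(r)-\phi_k'(r)L_r$ has the form $T-c\langle X,Y\rangle$, where $T$ has rank $k$ and the same slope as $U$. Apply Corollary 4, then average over realizations using Jensen's inequality:

$$E_r\big(U-\phi_k(r)-\phi_k'(r)L_r\big)^2\ge\Big(\frac1k-\frac1D\Big)\frac{\Phi_k'(r)^2}{J(r)}.$$

By (10) and (11), the left side is at most $p(V(\rho)+o(1))$. Since $1/k-1/D=p(1-1/D)$, letting $k\to\infty$ proves the theorem. ∎

## Appendix C. Proof of Theorem 6

**Moments of OPORP.** Let $\chi_{ij}$ indicate that coordinates $i$ and $j$ share a bin. With $Q=\frac12(uv^\top+vu^\top)-c(uu^\top+vv^\top)$, we have $\ell_c=\sum_{i\ne j}Q_{ij}r_ir_j\chi_{ij}$. As in the calculation of Li and Li (2023),

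$$E\ell_c=0,\qquad E\ell_c^2=2p\sum_{i\ne j}Q_{ij}^2\le2p\|Q\|^2=p\big[1+\rho^2-8c\rho+4c^2(1+\rho^2)\big]. \tag{12}$$

The bracket equals $(1-\rho^2)^2$ at $c=\rho/2$, and $1/J(\rho)$ at $c_*=\rho/(1+\rho^2)$. Taking $c=0$, also for the pairs $(u,u)$ and $(v,v)$, shows that $e,\delta_u,\delta_v$ have second moments at most $2p$.

For fourth moments, write $e=\sum_{i<j}q_{ij}r_ir_j\chi_{ij}$ with $q_{ij}=u_iv_j+u_jv_i$. Then $\sum q_{ij}^2\le2$ and $\sum q_{ij}^4\le8\mu^2$.

Two distinct pairs both collide with probability at most $p\,(D/k-1)/(D-3)\le3p^2$. To see this, reveal last an index that belongs only to the second pair.

Bonami's lemma states that a polynomial $U$ of degree two in independent signs satisfies $EU^4\le81(EU^2)^2$ (O'Donnell, 2014, Section 9.1). Applying it conditionally on the bins gives $Ee^4\le81(8p\mu^2+12p^2)$. The same bound holds for $\delta_u$ and $\delta_v$. Hence

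$$\|e^2+\delta_u^2+\delta_v^2\|_{L^2}\le C\sqrt p\,(\sqrt p+\mu). \tag{13}$$

By Lemma 1, $\|\hat\rho-\rho-\ell_{\rho/2}\|_{L^2}$ satisfies the same bound.

**The appended blocks.** Let $H_d=\langle h_d(u),h_d(v)\rangle$. Given the earlier matrices, $G_d$ acts on two unit vectors with inner product $\rho H_{d-1}$. Lemma 1, applied to their images under $G_d/\sqrt m$, gives $\|H_d-\rho H_{d-1}\|_{L^2}\le C/\sqrt m$. By induction, $\|H_d-\rho^d\|_{L^2}\le Cd/\sqrt m$. Thus $H_\pm=\langle h_\pm(u),h_\pm(v)\rangle$ satisfy

$$\|H_\pm-\psi_\pm(\rho)\|_{L^2}\le CN/\sqrt m. \tag{14}$$

**The inner product.** The product formulas for sine and cosine give the exact identity

$$\langle F(u),F(v)\rangle=(1-\epsilon)\hat\rho+\frac\epsilon2(H_++H_-)\cos(\theta_u-\theta_v)+\frac\epsilon2(H_+-H_-)\sin(\theta_u+\theta_v).$$

We make four successive replacements and record the $L^2$ cost of each.

1. Replace $H_\pm$ by $\psi_\pm(\rho)$. By (14), the cost is at most $CN\epsilon/\sqrt m$.
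2. Replace the cosine by $1$ and the sine by its argument. Both $|\cos z-1|$ and $|\sin z-z|$ are at most $z^2/2$, so the change is at most $\epsilon(\theta_u^2+\theta_v^2)$. By (13), the cost is at most $CN^2\sqrt p(\sqrt p+\mu)/\epsilon$.
3. By (3), the last term is now $\gamma(\rho)(1-\rho^{4N})(\delta_u+\delta_v)$. Drop the factor $1-\rho^{4N}$. Since $(1-\rho^2)\rho^{4N}\le1/(2N)$, the cost is at most $C\sqrt p/N$.
4. Replace $(1-\epsilon)\hat\rho$ by $(1-\epsilon)\rho+\ell_{\rho/2}$. The cost is at most $C\sqrt p(\epsilon+\sqrt p+\mu)$.

What remains is

$$\phi(\rho)+\ell_{\rho/2}+\gamma(\rho)(\delta_u+\delta_v)=\phi(\rho)+\ell_{c_*}.$$

Now (12) gives (5). The bound for $\tilde\rho$ follows because $\phi^{-1}$ is $(1+2\epsilon)$-Lipschitz.

Finally, a coordinate of a uniform unit vector has eighth moment at most $105/D^4$. After rotation, therefore, $\|\mu\|_{L^2}\le21/D$. Apply (5) conditionally on the rotation and use Minkowski's inequality. ∎

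## Appendix D. Proof of Theorem 7

Fix $\rho\in(-1,1)$ and a realization of $F_k$. Separate the linear Hermite component:

$$F_k(\bar X)=LX+\xi(X),\qquad E\big(\xi(X)X^\top\big)=0.$$

Put $G=L^\top L$, $\nu=E\|\xi(X)\|^2$ and $U=\langle F_k(\bar X),F_k(\bar Y)\rangle$. Then $\operatorname{tr}G=1-\nu$ and $\operatorname{rank}G\le k$, so $\|G\|\ge(1-\nu)/\sqrt k$. We first show that

$$\|U-\rho\|_{L^2}\ge\frac{1-\rho^2}{\sqrt k}-C\Big(\nu\log k+\frac1k\Big). \tag{15}$$

This is trivial if $G=0$, so assume otherwise. Write $Y=\rho X+\sigma Z$, with $\sigma^2=1-\rho^2$ and $Z$ a standard Gaussian vector independent of $X$. Put $q=X^\top GX-\operatorname{tr}G$ and

$$S=X^\top GY-\frac\rho2\big(X^\top GX+Y^\top GY\big)=\frac{\rho\sigma^2}2\big(X^\top GX-Z^\top GZ\big)+\sigma^3X^\top GZ .$$

Since $Eq^2=2\|G\|^2$, the second expression gives

$$ES=0,\qquad ES^2=\sigma^4\|G\|^2,\qquad E(S\,X^\top GY)=\sigma^2\|G\|^2,\qquad E(SY\mid X)=\frac{\rho^2\sigma^2}2\,qX+\sigma^4GX .$$

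The unit norm of $F_k$ forces $2\langle\xi(X),LX\rangle=1-X^\top GX-\|\xi(X)\|^2$. Since $\xi$ is orthogonal to linear functions,

$$2E\big(S\langle\xi(X),LY\rangle\big)=\rho^2\sigma^2E\big(q\langle\xi(X),LX\rangle\big)=-\rho^2\sigma^2\|G\|^2-\frac{\rho^2\sigma^2}2E\big(q\|\xi(X)\|^2\big).$$

Expand $U$ into four terms and use the symmetry between $X$ and $Y$:

$$\frac{E(SU)}{\sigma^2\|G\|}=\sigma^2\|G\|-\frac{\rho^2}2E\Big(\frac q{\|G\|}\|\xi(X)\|^2\Big)+E\Big(\frac S{\sigma^2\|G\|}\langle\xi(X),\xi(Y)\rangle\Big).$$

By Cauchy–Schwarz, the left side is at most $\|U-\rho\|_{L^2}$.

Let $\Xi$ be either $q/\|G\|$ or $S/(\sigma^2\|G\|)$. It is a Gaussian polynomial of degree two with $E\Xi^2\le2$. Hence $\Pr(|\Xi|>z)\le Ce^{-z/C}$ (Janson, 1997, Theorem 6.7). Also $\|\xi(X)\|\le1+\|LX\|$, so $E\|\xi(X)\|^4\le C$. Splitting at $|\Xi|=C\log k$ and applying Cauchy–Schwarz to the tail gives

$$E\big(|\Xi|\,\|\xi(X)\|^2\big)\le C(\nu\log k+1/k).$$

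The same holds with $\xi(Y)$, and (15) follows.

Next we bound $\nu$ using the bias. At correlation $z$, the mean of $U$ is $\sum_nw_nz^n$. Here the Hermite weights $w_n$ are nonnegative and sum to one, with $w_1=1-\nu$. The odd part of this series at $z=1/2$ is at most $\frac12-\frac38\nu$. By (9), its average over realizations is at least $\frac12-b_k-C/D$. Thus $E\nu\le\frac83(b_k+C/D)$.

From here on, expectations include the randomness of $F_k$. Averaging (15) and using the assumption on $b_k$ gives

$$E(U-\rho)^2\ge\frac{(1-\rho^2)^2}k-o(1/k).$$

On the other hand, write $U-\rho=(U-R)+(R-\rho)$ with $R=\langle\bar X,\bar Y\rangle$. The cross term is at most $2b_kE|R-\rho|=o(1/k)$ in absolute value. By (9) and (10),

$$E(U-\rho)^2\le pV(\rho)+\frac{(1-\rho^2)^2}D+o(1/k).$$

Comparing the two bounds gives $V(\rho)\ge(1-\rho^2)^2$. ∎
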